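# A Short Proof of Geometric Convergence of Distributed Heavy-Ball Nash Equilibrium Seeking in Weakly Coupled Unconstrained Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained convergence proof for the distributed heavy-ball Nash equilibrium (NE) algorithm of Nguyen, Nguyen and Nedić. The setting is theirs. The game is unconstrained, strongly monotone and weakly coupled, with Lipschitz gradients. The agents use row-stochastic weights over time-varying strongly connected digraphs, and non-identical step-sizes and momentum parameters subject to explicit bounds. The proof adds two scalar inequalities. It covers every parameter choice allowed by the original theorem, and gives an explicit rate $\theta<1$ that is at most the spectral radius $\rho_M$ stated there as the rate. An example shows that the original side assertion $\rho_M<1$ can fail under the printed bounds, although geometric convergence holds throughout them.

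## I. Introduction

In a networked non-cooperative game, an agent's cost may depend on actions that it cannot observe. A standard way to reach a Nash equilibrium (NE) is for each agent to estimate the joint action, average this estimate with those of its neighbors, and take a gradient step in its own variable.

Geometric convergence of such schemes is shown in [2] for a fixed undirected graph. Reference [3] obtains a one-step contraction of the distance to the NE for time-varying doubly stochastic weights, and [4] treats time-varying row-stochastic weights. In [5], diagonal dominance and a block-infinity norm replace monotonicity. These schemes use no momentum.

Heavy-ball momentum [6] is harder to analyze here. Results on inertial fixed-point iterations, such as [7], use one fixed norm and a scalar inertial parameter, whereas the natural norm here changes with time and each agent has its own parameter. The closest work is [1], which introduces the algorithm DNE-HB studied below. In the manner of [8], it derives three coupled recursions from five quoted lemmas, assembles them into a $3\times3$ matrix $M$, and applies a determinant criterion to its spectral radius $\rho_M$.

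**Contributions.** Under the hypotheses of [1, Theorem 1], we derive its convergence statement and its rate $\mathcal O(\rho_M^k)$ from two facts.

1. Up to the momentum term, the distance to the NE decreases enough to pay for the gradient step (Proposition 1).
2. The next momentum term is controlled by the gradient step, the current momentum term, and the decrease in disagreement (Proposition 2).

When these inequalities are added, the gradient cancels and a scalar contraction remains. We need no recursion for the averaged iterate, no determinant criterion, and no lemma of [1]. The matrix $M$ appears only afterwards, to compare rates. Two of the three upper bounds on the step-size in [1] are not needed. The assertion $\rho_M<1$ is false as printed, and we replace it by an explicit rate $\theta$ satisfying both $\theta<1$ and $\theta\le\rho_M$.

Several ingredients are borrowed. The weighted variance and its decrement come from [9], [10]. The path counting is that of [11], in the form used in [4], [12]. We split the gradient as in [1] and track the full distance to the NE as in [3], [4]. Turning the decrease of a square into a bound on step length is familiar from finite-length arguments such as [13].

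Sections II and III describe the game and the algorithm. Section IV contains the proof, Section V the example, and Section VI concluding comments.

**Notations.** Let $[m]=\{1,\dots,m\}$ and $n=n_1+\dots+n_m$. For $Z\in\mathbb R^{m\times n}$, we write $Z_i$ for its $i$th row, $Z_{ij}\in\mathbb R^{n_j}$ for the $j$th block of that row, and $\|Z\|$ for its Frobenius norm. For a stochastic vector $p$, put $\|Z\|_p^2=\sum_ip_i\|Z_i\|^2$ and

$$
\mathrm{sd}_p(Z)^2=\sum_{i<j}p_ip_j\|Z_i-Z_j\|^2=\|Z\|_p^2-\Big\|\sum_ip_iZ_i\Big\|^2. \tag{1}
$$

Thus the standard deviation $\mathrm{sd}_p$ is a seminorm bounded by $\|\cdot\|_p$.

For a strongly connected digraph $\mathbb G$, let $\mathsf D(\mathbb G)$ be its diameter. Its maximal edge-utility $\mathsf K(\mathbb G)$ is the largest number of paths that can share an edge when one shortest path is chosen for each ordered pair of distinct nodes [12, Definition 2.2].

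## II. Problem Formulation

There are $m\ge2$ agents. Agent $i$ chooses $x_i\in\mathbb R^{n_i}$ and has a cost $J_i(x_i,x_{-i})$ that is continuously differentiable in $x_i$. A joint action is an NE if no agent can lower its cost by a unilateral change. The game mapping is $F(x)=(\nabla_1J_1(x),\dots,\nabla_mJ_m(x))$.

**Assumption 1.** $F$ is $\mu$-strongly monotone on $\mathbb R^n$, with $\mu>0$.

**Assumption 2.** Each $\nabla_iJ_i$ is $L_1$-Lipschitz in $x_i$ and $L_2$-Lipschitz in $x_{-i}$, uniformly in the other argument.

As in [1], $L_1$ and $L_2$ are the maxima of the agents' constants, and $L=\sqrt{L_1^2+L_2^2}$. Each $J_i(\cdot,x_{-i})$ is $\mu$-strongly convex, so $\mu\le L_1$. A continuous strongly monotone map on $\mathbb R^n$ has exactly one zero [14, Theorem 2.3.3]. The zero $x^*$ of $F$ is the unique NE.

## III. Distributed Nash Equilibrium Seeking

At time $k$, the agents communicate over $\mathbb G_k=([m],\mathsf E_k)$, where $(j,i)\in\mathsf E_k$ means that $i$ hears $j$.

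**Assumption 3.** Every $\mathbb G_k$ is strongly connected and contains all self-loops.

**Assumption 4.** Every weight matrix $W_k$ is row-stochastic. For some $w>0$, we have $[W_k]_{ij}\ge w$ if $(j,i)\in\mathsf E_k$, and $[W_k]_{ij}=0$ otherwise.

Row $i$ of $\mathbf z^k\in\mathbb R^{m\times n}$ is agent $i$'s estimate of the joint action, and its $i$th block is the action $x_i^k$. Agent $i$ has a step-size $\alpha_i>0$ and a momentum parameter $\beta_i\ge0$.

**Algorithm 1 (DNE-HB [1]).** Starting from arbitrary $\mathbf z^{-1}$ and $\mathbf z^0$, iterate

$$
\mathbf z^{k+1}=W_k\mathbf z^k-G^k+\boldsymbol\beta(\mathbf z^k-\mathbf z^{k-1}). \tag{2}
$$

Here $\boldsymbol\beta=\mathrm{Diag}(\beta_1,\dots,\beta_m)$. The matrix $G^k$ has diagonal blocks $G^k_{ii}=\alpha_i\nabla_iJ_i((W_k\mathbf z^k)_i)$, and its other blocks are zero.

We write $\bar\alpha=\max_i\alpha_i$, $\underline\alpha=\min_i\alpha_i$ and $\bar\beta=\max_i\beta_i$. The matrix with all rows equal to $x^*$ is denoted by $\mathbf x^*$.

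## IV. Geometric Convergence of DNE-HB

### A. Preliminaries

Assumptions 1–4 are in force, and the network constants are those of [1]. Fix stochastic vectors $\pi_k$ with $\pi_{k+1}^{\mathsf T}W_k=\pi_k^{\mathsf T}$, and constants $\sigma>0$ and $c\in(0,1)$ such that, for all $k\ge0$,

$$
\sigma\le\min(\pi_k),\qquad
\delta:=1-c^2\le\frac{\min(\pi_{k+1})\,w^2}{\max(\pi_k)^2\,\mathsf D(\mathbb G_k)\,\mathsf K(\mathbb G_k)}. \tag{3}
$$

Such data exist. Every sequence of stochastic matrices admits such vectors $\pi_k$ (see [10]). Here their entries are at least $w^{m-1}$, because this is true of the entries of any product of $m-1$ consecutive weight matrices. Since $m\ge2$, we have $\sigma\le\frac12$ and $w\le\frac12$.

**Lemma 1.** *Let $Z\in\mathbb R^{m\times n}$, $Y=W_kZ$, $p=\pi_{k+1}$ and $v=\mathrm{sd}_{\pi_k}(Z)$. Then*

$$
\Delta:=\|Z\|_{\pi_k}^2-\|Y\|_p^2=v^2-\mathrm{sd}_p(Y)^2
$$

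*satisfies*

$$
\|Y-Z\|_p^2\le\frac{1-w}{w}\,\Delta,\qquad 2\delta v^2\le\Delta .
$$

*Proof.* The two expressions for $\Delta$ agree by (1), because $p^{\mathsf T}Y=\pi_k^{\mathsf T}Z$. Apply (1) with each row of $W=W_k$ as the weight vector, and keep only the pairs containing that row's index:

$$
\Delta=\sum_ip_i\sum_{j<l}W_{ij}W_{il}\|Z_j-Z_l\|^2\ge w\sum_{i,j}p_iW_{ij}\|Z_j-Z_i\|^2. \tag{4}
$$

By Cauchy–Schwarz, $\|Y_i-Z_i\|^2\le(1-w)\sum_jW_{ij}\|Z_j-Z_i\|^2$, which gives the first bound. Cauchy–Schwarz along a shortest path for each ordered pair $(j,l)$ gives

$$
\frac{2v^2}{\max(\pi_k)^2}\le\sum_{j\ne l}\|Z_j-Z_l\|^2\le\mathsf D(\mathbb G_k)\mathsf K(\mathbb G_k)\sum_{(j,i)\in\mathsf E_k}\|Z_j-Z_i\|^2 .
$$

By (4), the last sum is at most $\Delta/(\min(p)w^2)$. The second bound now follows from (3). ∎

Since $\Delta\le v^2$, taking any $Z$ with $v>0$ shows that $\delta\le\frac12$, that is, $c\ge1/\sqrt2$.

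The gradient acts only on diagonal blocks. The next lemma shows that these blocks and the disagreement together control the whole matrix.

**Lemma 2.** *If $p$ is stochastic and $\min(p)\ge\sigma$, then for all $Y\in\mathbb R^{m\times n}$,*

$$
\sqrt\sigma\,\|Y\|_p\le\Big(\sum_ip_i\|Y_{ii}\|^2\Big)^{1/2}+\mathrm{sd}_p(Y).
$$

*Proof.* Let every row of $X$ equal $(Y_{11},\dots,Y_{mm})$. Then $\sigma\|X\|_p^2\le\sum_ip_i\|Y_{ii}\|^2$, and

$$
\sigma\|Y-X\|_p^2\le\sum_{i<j}p_ip_j\big(\|Y_{ij}-Y_{jj}\|^2+\|Y_{ji}-Y_{ii}\|^2\big)\le\mathrm{sd}_p(Y)^2 .
$$

Apply the triangle inequality. ∎

### B. Convergence Results

As in [1], define $\eta$ by $\eta\bar\alpha=\underline\alpha\sigma\mu-\sqrt2\,\bar\alpha L_2$. Throughout this subsection we assume

$$
\eta>0,\qquad \bar\alpha\le\frac{1-c}{Lc},\qquad \bar\beta<\frac{\eta(1-c^2)}{2(\eta+L)}. \tag{5}
$$

The first condition includes the weak coupling requirement $\sigma\mu>\sqrt2L_2$. Abbreviate

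$$
a=\bar\alpha L,\quad t=\underline\alpha\mu,\quad \ell=\bar\alpha L_2,\quad \nu=\frac\eta L,\quad
\omega=\Big(\frac2{2-t}+\frac{tc^2}{\delta}\Big)^{-1},
$$

so that

$$
t\le a\le\frac{1-c}c<\frac37,\qquad \sigma t=a\nu+\sqrt2\,\ell,\qquad 0<\nu\le\sigma. \tag{6}
$$

We measure the distance to the NE, the disagreement, the momentum term and the gradient step by

$$
r_k=\|\mathbf z^k-\mathbf x^*\|_{\pi_k},\quad v_k=\mathrm{sd}_{\pi_k}(\mathbf z^k),\quad
s_k=\|\boldsymbol\beta(\mathbf z^k-\mathbf z^{k-1})\|_{\pi_{k+1}},\quad g_k=\|G^k\|_{\pi_{k+1}}.
$$

**Proposition 1.** *Let $\lambda\ge0$ be such that*

$$
\varepsilon:=\omega\sigma t-\sqrt\sigma\,\ell-\lambda(\sqrt\sigma\,a+\ell) \tag{7}
$$

*is nonnegative. Then, for all $k\ge0$,*

$$
r_{k+1}\le(1-\varepsilon)r_k-\lambda\Big(g_k+\frac a2v_k\Big)+s_k. \tag{8}
$$

*Proof.* Drop the index $k$, and use the notation of Lemma 1 with $Z=\mathbf z^k-\mathbf x^*$. By (2), $r_{k+1}\le\|Y-G\|_p+s$. If $r=0$, then $Y=G=0$ and $v=0$, so (8) holds. Assume $r>0$, and put

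$$
y=\Big(\sum_ip_i\|Y_{ii}\|^2\Big)^{1/2},\qquad u=\sqrt{v^2-\Delta/2},\qquad \xi=y+u .
$$

Since $u^2=\mathrm{sd}_p(Y)^2+\Delta/2$, Lemma 2 gives

$$
\sigma r^2=\sigma\|Y\|_p^2+\sigma\Delta\le(y+\mathrm{sd}_p(Y))^2+\Delta/2\le\xi^2. \tag{9}
$$

Lemma 1 gives $u^2\le c^2\Delta/(2\delta)$. Hence, by Cauchy–Schwarz,

$$
\xi^2\le\Big(\frac1{t(2-t)}+\frac{c^2}{2\delta}\Big)\big(t(2-t)y^2+\Delta\big)=\frac{t(2-t)y^2+\Delta}{2\omega t}. \tag{10}
$$

Let $f_i=J_i(\cdot,x_{-i}^*)$. The map $x\mapsto x-\alpha_i\nabla f_i(x)$ fixes $x_i^*$ and is $(1-t)$-Lipschitz. Indeed, for smooth $f_i$ its Jacobian is symmetric with spectrum in $[0,1-t]$, and the general case follows by mollification. By Assumption 2, $G_{ii}$ differs from $\alpha_i\nabla f_i(x_i^*+Y_{ii})$ by at most $\ell\|Y_i\|$ in norm. Therefore

$$
\|Y_{ii}-G_{ii}\|\le(1-t)\|Y_{ii}\|+\ell\|Y_i\|,\qquad \|G_{ii}\|\le a\|Y_{ii}\|+\ell\|Y_i\|. \tag{11}
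$$

Subtracting $G$ changes only the diagonal blocks of $Y$. The first bound in (11), Minkowski's inequality and $\|Y\|_p\le r$ yield

$$
\begin{aligned}
\|Y-G\|_p^2&\le r^2-\Delta-y^2+\big((1-t)y+\ell r\big)^2\\
&=r^2-\big[t(2-t)y^2+\Delta\big]+2\ell r\big[(1-t)y+\ell r/2\big].
\end{aligned}
$$

By (9) and (10), the first bracket is at least $2\omega t\sqrt\sigma\,r\xi$. The second is at most $\xi$, because $\ell r\le\sigma tr\le t\xi$. Using $\sqrt x\le(x+r^2)/(2r)$, we obtain

$$
\|Y-G\|_p\le r-(\omega t\sqrt\sigma-\ell)\,\xi .
$$

The second bound in (11), together with $v\le2u$ and (9), gives

$$
g+\frac a2v\le ay+\ell r+au\le\Big(a+\frac\ell{\sqrt\sigma}\Big)\xi .
$$

Thus $\|Y-G\|_p+\lambda(g+\frac a2v)\le r-\varepsilon\xi/\sqrt\sigma\le(1-\varepsilon)r$. ∎

The second inequality uses no property of the game.

**Proposition 2.** *Let $\tau=\frac25(2-\delta)\in(0,1)$. For all $k\ge0$,*

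$$
\frac98\,s_{k+1}\le\frac{\bar\beta}{\delta\sqrt\sigma}\big[\tau(v_k-v_{k+1})+g_k+s_k\big]. \tag{12}
$$

*Proof.* Keep the preceding notation, and put $P=g_k+s_k$ and $v'=\mathrm{sd}_p(Y)$. By (2), $\|\mathbf z^{k+1}-W_k\mathbf z^k\|_p\le P$. In particular, $v_{k+1}\le v'+P$.

Since $\min(\pi_{k+3})\le1/m\le\max(\pi_{k+2})$, relation (3) at time $k+2$ gives $\max(\pi_{k+2})\le w^2/\delta$. Hence $\|\cdot\|_{\pi_{k+2}}\le\frac{w}{\sqrt{\sigma\delta}}\|\cdot\|_p$. By Lemma 1 and $w\le\frac12$,

$$
s_{k+1}\le\frac{\bar\beta w}{\sqrt{\sigma\delta}}\Big(\sqrt{\tfrac{1-w}{w}\Delta}+P\Big)\le\frac{\bar\beta}{2\sqrt{\sigma\delta}}\big(\sqrt\Delta+P\big). \tag{13}
$$

Lemma 1 also gives $v'\le\sqrt{1-2\delta}\,v_k\le(1-\delta)v_k$, and so

$$
v_k\sqrt{2\delta\Delta}\le\Delta=(v_k+v')(v_k-v')\le(2-\delta)\,v_k(v_k-v').
$$

It follows that $\sqrt{2\delta\Delta}\le(2-\delta)(v_k-v')$, both sides being zero if $v_k=0$. Using $v'\ge v_{k+1}-P$ and $\sqrt{2\delta}\le\delta+\frac12$, we get

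$$
\sqrt{2\delta}\,\big(\sqrt\Delta+P\big)\le\tfrac52\big[\tau(v_k-v_{k+1})+P\big].
$$

Insert this in (13) and use $\frac5{4\sqrt2}\le\frac89$. ∎

The rate in [1] is the spectral radius $\rho_M$ of the nonnegative matrix

$$
M=\begin{bmatrix}(1+a)c&a&\bar\beta\\ \sqrt2\,ac&1-a\nu&\bar\beta\\ \varphi(1+a)c&\varphi a&\bar\beta\end{bmatrix},
\qquad \varphi\ge\sup_k\frac1{\sqrt{\min(\pi_k)}}>1 .
$$

Our main result follows by adding the two propositions.

**Theorem 1.** *Let Assumptions 1–4 hold, let $\sigma$ and $c$ satisfy (3), and let $\alpha_i>0$ and $\beta_i\ge0$ satisfy (5). Define $\varepsilon$ by (7) with $\lambda=\frac{(1+\nu)\bar\beta}{\delta\sqrt\sigma}$, and set $\theta=\max\{1-\varepsilon,\frac{17}{18}\}$. Then $\theta<1$ and, for all $k\ge0$,*

$$
\|x^k-x^*\|\le\|\mathbf z^k-\mathbf x^*\|\le\frac{2\theta^k}{\sqrt\sigma}\Big(\|\mathbf z^0-\mathbf x^*\|+\bar\beta\|\mathbf z^0-\mathbf z^{-1}\|\Big). \tag{14}
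$$

*Moreover, $\theta\le\rho_M$. Thus both errors tend to zero geometrically and are $\mathcal O(\rho_M^k)$.*

*Proof.* *Positivity of $\varepsilon$.* The momentum bound in (5) says exactly that $\lambda<\nu/(2\sqrt\sigma)$. By (6), $\sigma\le\frac12$ and the AM–GM inequality,

$$
\sqrt\sigma\,\ell+\lambda\sqrt\sigma\,a<\frac{\sqrt2\,\ell+a\nu}2=\frac{\sigma t}2,\qquad
\lambda\ell\le\frac{(a\nu)(\sqrt2\,\ell)}{2\sqrt{2\sigma}\,a}\le\frac{(\sigma t)^2}{8\sqrt{2\sigma}\,a}\le\frac{\sigma t}{16}.
$$

Also, (6) gives $1\le1/\omega\le\frac{14}{11}+\frac12<\frac{16}9$, so $\omega>\frac12+\frac1{16}$. Hence $0<\varepsilon\le\sigma t\le a/2$, and $\theta<1$.

*Contraction.* Define

$$
\Psi_k=r_k+\tau\lambda v_k+\tfrac98(1+\nu)s_k .
$$

Add (8) to $(1+\nu)$ times (12). The terms in $g_k$ cancel, leaving

$$
\Psi_{k+1}\le(1-\varepsilon)r_k+\Big(\tau-\frac a2\Big)\lambda v_k+(1+\lambda)s_k .
$$

Here $\tau-a/2\le(1-\varepsilon)\tau$. Since $\lambda\le\sqrt\nu/2\le\nu+\frac1{16}$, we also have $1+\lambda\le\frac{17}{18}\cdot\frac98(1+\nu)$. Therefore $\Psi_{k+1}\le\theta\Psi_k$. This proves (14), because $\sqrt\sigma\|\mathbf z^k-\mathbf x^*\|\le\Psi_k$ and $\Psi_0\le2(r_0+s_0)$.

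*Comparison with $\rho_M$.* Let $q=\big(\frac a{1-c},\,1,\,\frac a{1-c}\big)^{\mathsf T}$. It suffices to show $Mq\ge\theta q$ entrywise, since then $M^kq\ge\theta^kq$ for all $k$. Direct multiplication and $\sqrt2\,c\ge1$ give

$$
(Mq)_3\ge(Mq)_1=(1+ac+\bar\beta)\,q_1,\qquad (Mq)_2\ge1-a\nu+\frac{a(a+\bar\beta)}{1-c}. \tag{15}
$$

Only the second entry needs checking. It is at least $1-a/2+2a^2\ge\frac{31}{32}>\frac{17}{18}$. Furthermore, we have $1-\omega\le1/\omega-1\le t/\delta$, $\ 1+\nu\le1+c$, and $\sqrt\sigma+\lambda\le\frac32\sqrt\sigma<\sqrt2$. So (6) and (7) give

$$
a\nu-\varepsilon=(1-\omega)\sigma t+\lambda\sqrt\sigma\,a-(\sqrt2-\sqrt\sigma-\lambda)\ell\le\frac{a^2}{1-c}+\frac{a\bar\beta}{1-c}.
$$

Thus $(Mq)_2\ge1-\varepsilon$ as well. ∎

**Remark 1.** Theorem 1 of [1] assumes $\sigma\mu>\sqrt2L_2$ and

$$
\eta>0,\qquad\bar\alpha\le\min\Big\{\frac2{L_1+\mu},\frac{1-c}{Lc},\frac{\eta_1}{\eta_2}\Big\},\qquad\bar\beta<\frac{\eta(1-c)}{(2-c)(\eta+L)}, \tag{16}
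$$

where

$$
\begin{aligned}
\eta_1&=\eta(1-c)-\bar\beta(2-c)(\eta+L),\\
\eta_2&=\sqrt2Lc\big(1+\bar\beta(\varphi-c)\big)+\bar\beta c\eta(\varphi-1)+c\eta .
\end{aligned}
$$

Because $(1+c)(2-c)>2$, condition (16) implies (5). Theorem 1 above therefore covers the entire parameter range of [1].

## V. Numerical Example

We show that (16) does not imply $\rho_M<1$. Take two agents with scalar actions and costs $J_i(x)=5x_i^2+x_1x_2/10$, so that $\mu=9.9$, $L_1=10$ and $L_2=0.1$. Let every entry of every $W_k$ equal $\frac12$. Then $\pi_k=(\frac12,\frac12)$ and $\mathsf D=\mathsf K=1$, and we may take $w=\sigma=\frac12$, $c=1/\sqrt2$ and $\varphi=\sqrt2$.

Choose $\alpha_i=0.04$ and $\beta_i=0.01$. This gives $\eta\approx4.809$, $\eta_1\approx1.217$ and $\eta_2\approx13.49$. The three step-size bounds in (16) exceed $0.100$, $0.041$ and $0.090$, respectively, and the momentum bound exceeds $0.073$. Hence all hypotheses of [1, Theorem 1] hold.

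However, (15) gives $Mq\ge1.29\,q$, so $\rho_M\ge1.29$. An argument through $\rho_M<1$ therefore cannot cover all of (16). Theorem 1 applies to this instance with $\varepsilon\approx0.106$ and $\theta=\frac{17}{18}$.

## VI. Conclusions and Future Work

Under Assumptions 1–4 and the bounds (5), geometric convergence of DNE-HB follows from the sum of two scalar inequalities. The argument covers the full parameter range of [1], and its explicit rate is at least as good as the one stated there. It relies on weak coupling, unconstrained actions and strong connectivity at every step, and it does not show that momentum accelerates convergence. Extending it to constrained actions and jointly connected graphs is left for future work.
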